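\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\br}{\mathbf r}
\newcommand{\bd}{\mathbf d}
\newcommand{\bA}{\mathbf \Phi}
\newcommand{\IC}{\mathbb C}
\newcommand{\IE}{\mathbb E}
\newcommand{\IP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\om}{\omega}
\newcommand{\ep}{\varepsilon}

\begin{document}

\title[Multi-shot SISO measurements: a short proof]
{Compressive Inverse Scattering with Multi-Shot SISO Measurements:
A Short Proof by Unbiased Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short, self-contained proof is given of Fannjiang's theorem on the
recovery of point scatterers from random single-input-single-output
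(SISO) measurements.

The difficulty of the theorem lies in the restricted isometry property
of the random Fourier matrix. This is derived from an unbiased estimator
for the square of a mean, which represents the squared modulus of a
sparse trigonometric polynomial exactly in terms of a fixed finite
family of functions. Markov's inequality and a union bound then complete
the argument. No net is constructed and no approximation error arises.

For $m$ grid points, sparsity $\sigma$, isometry constant $\delta$ and
failure probability $\alpha$, the proof requires
$O(\delta^{-2}\sigma\ln^2\sigma\,\ln(m/\alpha))$ measurements, which is
fewer than the original theorem assumes.
\end{abstract}

\maketitle

\section{Introduction}

Let a plane wave $e^{i\om\br\cdot\bd}$ illuminate a planar medium with
inhomogeneity $\nu$. In the Born approximation, the amplitude scattered
into the direction $\hat\br$ is
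\begin{equation}\label{born}
A(\hat\br,\bd,\om)=\frac{\om^2}{4\pi}\int \nu(\br)\,
e^{i\om(\bd-\hat\br)\cdot\br}\,d\br .
\end{equation}
A shot with one incident wave and one receiver thus measures one value of
the Fourier transform of $\nu$. Fannjiang \cite[Theorem 1]{Fan} showed
that, for suitably randomized shots, $L^1$-minimization stably recovers
every sufficiently sparse collection of point scatterers on a lattice.
His proof identifies the sensing matrix as a random Fourier matrix and
then quotes two results: the restricted isometry property (RIP) of that
matrix, from Rauhut \cite{Rau}, and the recovery theorem of Cand\`es
\cite{Can}. We prove the theorem without quoting these or any other
results of compressed sensing.

Almost all the work is in the RIP. Rauhut follows Rudelson and Vershynin
\cite{RV}, whose method combines symmetrization, Dudley's integral, two
covering estimates and a concentration inequality for suprema. Bourgain
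\cite{Bou} and Haviv and Regev \cite{HR} replaced these tools by direct
constructions of multiscale nets. Brugiapaglia, Dirksen, Jung and Rauhut
\cite{BDJR} developed that approach by generic chaining, in a setting that
includes the continuous sampling needed here. Recently Burstein, Iosevich
and Krause \cite{BIK} saved a further logarithm for finite flat matrices
by entropic descent. The simplest earlier proof known to us, and the one
closest to ours, is that of \cite[Section 3]{HR}.

The RIP says that the sample mean of $|f|^2$ is close to its true mean
for all sparse trigonometric polynomials $f$ at once. The proofs above
make the problem finite by \emph{approximating} $f$ or $|f|^2$. We use
instead an \emph{identity},
\[
|f|^2=\IE h_2+\IE h_4+\IE h_8+\dots+\IE h_K ,
\]
in which $h_k$ is a random member of a finite family that does not depend
on $f$. A union bound gives a deviation inequality for every member of
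these families, and the average of these inequalities is the RIP. The
identity is checked one point at a time, where it amounts to estimating
the square of a mean without bias.

Several ingredients are borrowed. Sampling the terms of $f$ at random is
Maurey's method \cite{Pis}. Assigning to each point the first scale at
which a Maurey average crosses a threshold is taken from \cite{HR}.
Averaging a union bound over the Maurey sample is familiar from the margin
bounds of Schapire, Freund, Bartlett and Lee \cite{SFBL}, and letting a
pilot sample determine the size of a second sample goes back to Stein
\cite{Ste}. Our contribution is to use the threshold crossing only as such
a pilot and to follow it with an independent unbiased estimate, which
makes the decomposition exact.

Section \ref{sec:point} states the theorem and reduces it to an isometry
estimate. That estimate is proved in Section \ref{sec:rip}. In Section
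\ref{sec:con} we compare the argument with the earlier ones.

\section{Point scatterers}\label{sec:point}

Let $m\ge4$ be a perfect square. The scatterers occupy sites of the lattice
\[
\br_j=\ell\,(j_1,j_2),\qquad j=(j_1-1)\sqrt m+j_2,\qquad
j_1,j_2=1,\dots,\sqrt m,
\]
and their strengths form the target vector $X\in\IC^m$. There are $n\ge2$
shots. Shot $l$ has frequency $\om_l$, incident direction
$\bd_l=(\cos\theta_l,\sin\theta_l)$ and sampling direction
$\hat\br_l=(\cos\tilde\theta_l,\sin\tilde\theta_l)$. By \eqref{born}, the
amplitudes multiplied by $4\pi/\om_l^2$ and observed with error $E$ form
the vector
\begin{equation}\label{data}
Y=\bA X+E,\qquad \|E\|_2\le\ep,\qquad
\Phi_{lj}=e^{i\om_l(\bd_l-\hat\br_l)\cdot\br_j}.
\end{equation}
The reconstruction $\hat X$ is any solution of the Basis Pursuit problem
\begin{equation}\label{bp}
\min\|Z\|_1\quad\text{subject to}\quad\|Y-\bA Z\|_2\le\ep .
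\end{equation}
We write $X^{(s)}$ for $X$ with all but its $s$ largest components, in
modulus, set to zero. The restricted isometry constant $\delta_\sigma$ is
the least $\delta\ge0$ such that
\begin{equation}\label{iso}
\Bigl|\frac1n\|\bA Z\|_2^2-\|Z\|_2^2\Bigr|\le\delta\|Z\|_2^2
\end{equation}
for all $Z$ with at most $\sigma$ nonzero components. This is the
normalization $\kappa=n$ of \cite{Fan}.

Every such $Z$ satisfies $\|Z\|_1\le\sqrt\sigma\|Z\|_2$, and our proof of
\eqref{iso} uses nothing else about $Z$. Recovery therefore follows from
the short width argument of Kashin and Temlyakov \cite{KT}, in the robust
form due to Cahill and Mixon \cite{CM}.

\begin{proposition}\label{prop:bp}
Suppose that \eqref{iso} holds with $\delta\le1/2$ whenever
$\|Z\|_1\le3\sqrt s\|Z\|_2$. Then for all $X$ and $E$ as in \eqref{data},
every solution of \eqref{bp} satisfies
\begin{equation}\label{error}
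\|\hat X-X\|_2\le 2s^{-1/2}\|X-X^{(s)}\|_1+\frac{3\ep}{\sqrt n}.
\end{equation}
\end{proposition}

\begin{proof}
Put $Z=\hat X-X$ and $\beta=\|X-X^{(s)}\|_1$, and let $S$ be the support
of $X^{(s)}$. Since $X$ is feasible in \eqref{bp}, we have
$\|\bA Z\|_2\le2\ep$ and
\[
\|X_S\|_1+\beta\ge\|X+Z\|_1\ge\|X_S\|_1-\|Z_S\|_1+\|Z_{S^c}\|_1-\beta .
\]
Hence $\|Z\|_1\le2\|Z_S\|_1+2\beta\le2\sqrt s\|Z\|_2+2\beta$. If
$\|Z\|_1>3\sqrt s\|Z\|_2$, this gives $\|Z\|_2\le2\beta/\sqrt s$.
Otherwise \eqref{iso} gives $\|Z\|_2^2\le2\|\bA Z\|_2^2/n\le8\ep^2/n$.
\end{proof}

The hypothesis is supplied by the next result, proved in Section
\ref{sec:rip}.

\begin{proposition}\label{prop:rip}
Let $\psi_1,\dots,\psi_m$, $m\ge2$, be orthonormal with respect to a
probability measure $\mu$, with $|\psi_j|\le1$. Let $t_1,\dots,t_n$ be
independent with law $\mu$, and let $\Phi_{lj}=\psi_j(t_l)$. Suppose that
$\sigma\ge2$, $\delta,\alpha\in(0,1)$ and
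\begin{equation}\label{new}
n\ge C_0\,\delta^{-2}\sigma\ln^2\sigma\,\ln\frac m\alpha,
\end{equation}
where $C_0$ is an absolute constant. Then, with probability at least
$1-\alpha$, inequality \eqref{iso} holds for all $Z\in\IC^m$ with
$\|Z\|_1\le\sqrt\sigma\|Z\|_2$.
\end{proposition}

The shots of \cite{Fan} are designed as follows. Draw independent points
\[
(\xi_l,\zeta_l)=\rho_l(\cos\phi_l,\sin\phi_l),\qquad l=1,\dots,n,
\]
uniformly from $[-1,1]^2$. Fix an integer $\eta$, and choose the angles
and frequencies in any way such that
\begin{equation}\label{design}
\theta_l+\tilde\theta_l=2\phi_l+\eta\pi,\qquad
\sqrt2\,\om_l\sin\frac{\theta_l-\tilde\theta_l}{2}=\Omega\rho_l,\qquad
\Omega\ell=\frac{\pi}{\sqrt2}.
\end{equation}
This covers the three schemes of \cite{Fan}: back-scattering, with
$\theta_l=\phi_l+\pi$ and $\tilde\theta_l=\phi_l$ (Scheme I); a single
frequency $\om_l=\gamma\Omega$, $\gamma\ge1$ (Scheme II); and prescribed
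incident angles (Scheme III). By the sum-to-product formulas,
\[
\ell\om_l(\bd_l-\hat\br_l)
=2\ell\om_l\sin\frac{\theta_l-\tilde\theta_l}{2}
\Bigl(-\sin\frac{\theta_l+\tilde\theta_l}{2},\,
\cos\frac{\theta_l+\tilde\theta_l}{2}\Bigr)=\pi t_l,
\]
where $t_l$ is $(\xi_l,\zeta_l)$ rotated through the angle
$(\eta+1)\pi/2$. This rotation preserves the square, so the $t_l$ are
independent and uniform on $[-1,1]^2$. Moreover,
\begin{equation}\label{fourier}
\Phi_{lj}=\psi_j(t_l),\qquad\psi_j(t)=e^{i\pi(j_1,j_2)\cdot t},
\end{equation}
and these $\psi_j$ are unimodular and orthonormal for the uniform law.
We arrive at the main theorem of \cite{Fan}.

\begin{theorem}\label{thm}
There is an absolute constant $C$ with the following property. Let the
shots satisfy \eqref{design}, let $s\ge1$ be an integer, and let
$0<\delta<\sqrt2-1$ and $0<\alpha\le1/2$. Suppose that
\begin{equation}\label{old}
\frac{n}{\ln n}\ge C\delta^{-2}\sigma\ln^2\sigma\,\ln m\,\ln\frac1\alpha,
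\qquad\sigma=2s.
\end{equation}
Then, with probability at least $1-\alpha$, we have
$\delta_{2s}\le\delta<\sqrt2-1$, and \eqref{error} holds simultaneously
for all targets $X$ and all errors with $\|E\|_2\le\ep$.
\end{theorem}

\begin{proof}
Since $n\ge2$, $m\ge4$, $\alpha\le1/2$ and $\sigma=2s\ge2$,
\[
\ln\frac m\alpha\le4\ln n\,\ln m\,\ln\frac1\alpha,\qquad
9s\ln^2(9s)\le50\,\sigma\ln^2\sigma .
\]
So \eqref{old} with $C=200C_0$ implies \eqref{new} with $9s$ in place of
$\sigma$. By \eqref{fourier} and Proposition \ref{prop:rip}, with
probability at least $1-\alpha$ inequality \eqref{iso} holds whenever
$\|Z\|_1\le3\sqrt s\|Z\|_2$. This includes all $2s$-sparse vectors, and
Proposition \ref{prop:bp} gives \eqref{error}.
\end{proof}

\begin{remark}
In \cite{Fan}, condition \eqref{old} is printed with $\alpha\in(0,1)$.
It has to be read with $\alpha$ bounded away from $1$. Indeed, for
$n=s=2$ and $m=4$ it holds once $\alpha$ is close enough to $1$, although
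$\bA$ then always has a kernel and $\delta_4\ge1$. Any fixed number below
$1$ can replace $1/2$ at the cost of a larger $C$. If \eqref{old} is
replaced by \eqref{new} with $\sigma=9s$, the conclusion holds for every
$\alpha\in(0,1)$.
\end{remark}

\section{Random Fourier matrices}\label{sec:rip}

For independent points $t_1,\dots,t_n$ with an arbitrary common law $\mu$,
write
\[
Ph=\int h\,d\mu,\qquad P_nh=\frac1n\sum_{l=1}^nh(t_l).
\]
We need only one deviation inequality. It is standard (cf.\ \cite{BT}),
and we include the proof.

\begin{lemma}\label{lem:dev}
Let $h$ be real, bounded and measurable, and let $\lambda,u>0$. With
probability at least $1-2e^{-u}$,
\[
|P_nh-Ph|\le\frac\lambda2\,(P_nh^2+Ph^2)+\frac{u}{\lambda n}.
\]
\end{lemma}

\begin{proof}
Replacing $h$ by $\lambda h$, we may take $\lambda=1$. For real $x$ we
have $e^{x-x^2/2}\le1+x+x^2/2$, because $x-x^2/2\le\ln(1+x)$ for $x\ge0$
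and $e^x\le1+x+x^2/2$ for $x\le0$. Hence
$Pe^{h-h^2/2}\le e^{Ph+Ph^2/2}$, and by independence
\[
\IE\exp\Bigl(n\bigl[P_nh-Ph-\tfrac12(P_nh^2+Ph^2)\bigr]\Bigr)\le1 .
\]
Apply Markov's inequality, and repeat with $-h$.
\end{proof}

In particular, let $U_k$ be the average of $k$ independent copies of a
random variable in the closed unit disc with mean $z$. Applying the lemma
to the real and imaginary parts, with $n=k$ and $\lambda=\sqrt{u/k}$,
gives Hoeffding's bound in the form
\begin{equation}\label{hoef}
\IP\bigl(k|U_k-z|^2>8u\bigr)\le4e^{-u}.
\end{equation}

We now estimate $|z|^2$ without bias. A pilot sample is doubled until its
average is visibly different from zero. Two fresh samples of that size
then provide the estimate.

\begin{lemma}\label{lem:est}
Let $p\ge1$ be an integer, $K=2^p$, $\cD=\{2,4,\dots,K\}$ and $B=1000p$.
There are bounded real Borel functions $H_k$ of $3k$ points of the closed
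unit disc, $k\in\cD$, with the following property. If $W_1,\dots,W_{3K}$
are independent and identically distributed in that disc, with mean $z$,
then the variables $H_k=H_k(W_1,\dots,W_{3k})$ satisfy
\[
\sum_{k\in\cD}\IE H_k=|z|^2,\qquad
\sum_{k\in\cD}k\,\IE H_k^2\le B\Bigl(|z|^2+\frac1K\Bigr).
\]
\end{lemma}

\begin{proof}
Split $W_1,W_2,\dots$ into three subsequences according to the index
modulo $3$, and let $U_k,V_k,V_k'$ be the averages of their first $k$
terms. Put $L=24p$. Let $\tau$ be the least $k\in\cD$ with
$\sqrt k\,|U_k|\ge2\sqrt L$, and let $\tau=K$ if there is none. Define
\[
H_k=\mathbf 1_{\{\tau=k\}}\operatorname{Re}\bigl(V_k\overline{V_k'}\bigr).
\]
This depends only on $W_1,\dots,W_{3k}$. The variables $\tau,V_k,V_k'$
are independent, so $\IE H_k=\IP(\tau=k)|z|^2$, which proves the identity.
Since $\IE|V_k|^2\le|z|^2+1/k$, independence also gives
\begin{equation}\label{second}
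\sum_{k\in\cD}k\,\IE H_k^2
\le\sum_{k\in\cD}\IP(\tau=k)\,k\Bigl(|z|^2+\frac1k\Bigr)^2
=\IE\Bigl[(\tau|z|^2+1)\Bigl(|z|^2+\frac1\tau\Bigr)\Bigr].
\end{equation}

By \eqref{hoef} with $u=3p$, we have $\sqrt k\,|U_k-z|\le\sqrt L$ for all
$k\in\cD$, outside an event of probability at most
$4pe^{-3p}\le4^p16^{-p}=K^{-2}$. The product in \eqref{second} never
exceeds $4K$, so this event contributes at most $4/K$. Outside it,
\[
\tau|z|^2\le18L,\qquad\frac1\tau\le|z|^2+\frac1K .
\]
The first bound is trivial if $\tau=2$. Otherwise the threshold was not
reached at $\tau/2$, so $\sqrt{\tau/2}\,|z|\le3\sqrt L$. The second bound
is trivial if $\tau=K$. Otherwise the threshold was reached at $\tau$, so
$\sqrt\tau\,|z|\ge\sqrt L\ge1$. Thus \eqref{second} is at most
$38L(|z|^2+1/K)+4/K\le B(|z|^2+1/K)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rip}]
Choose $K=2^p$ with $2\sigma\le K<4\sigma$, and take $\cD,B,H_k$ from
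Lemma \ref{lem:est}. Put $\lambda=\delta/(5B)$ and $T=3\ln(8m/\alpha)$.
Since $p\le5\ln\sigma$ and $T\le12\ln(m/\alpha)$, condition \eqref{new}
with $C_0=2\cdot10^7$ gives
\begin{equation}\label{nlarge}
n\ge10\,\delta^{-2}BKpT .
\end{equation}

Let $\cA$ consist of the $4m$ functions $\pm\psi_j,\pm i\psi_j$. For
$k\in\cD$, let $\cH_k$ consist of the at most $(4m)^{3k}$ functions
\[
t\mapsto H_k\bigl(a_1(t),\dots,a_{3k}(t)\bigr),\qquad
a_1,\dots,a_{3k}\in\cA .
\]
Apply Lemma \ref{lem:dev} to each of them, with parameters $k\lambda$ and
$kT$. Outside an event of probability at most
$\sum_{k\in\cD}2(4m)^{3k}e^{-kT}=2\sum_{k\in\cD}(\alpha/2)^{3k}\le\alpha$,
\begin{equation}\label{finite}
|P_nh-Ph|\le\frac{k\lambda}{2}(P_nh^2+Ph^2)+\frac{T}{\lambda n}
\qquad\text{for all }k\in\cD,\ h\in\cH_k .
\end{equation}
Fix $t_1,\dots,t_n$ for which \eqref{finite} holds.

Let $\|Z\|_2=1$ and $\|Z\|_1\le\sqrt\sigma$, and put
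$f=K^{-1/2}\sum_jZ_j\psi_j$. We have
\[
\sum_j\bigl(|\operatorname{Re}Z_j|+|\operatorname{Im}Z_j|\bigr)
\le\sqrt{2\sigma}\le\sqrt K ,
\]
and $0$ lies in the convex hull of $\cA$, so $f$ is a convex combination
of members of $\cA$. Draw $a_1,\dots,a_{3K}$ independently from $\cA$ with
the weights of this combination, and let
$h_k=H_k(a_1,\dots,a_{3k})\in\cH_k$. From now on $\IE$ denotes the finite
average over this draw. At each point $t$, Lemma \ref{lem:est} applies
with $W_q=a_q(t)$ and $z=f(t)$. Hence, pointwise,
\begin{equation}\label{identity}
\sum_{k\in\cD}\IE h_k=|f|^2,\qquad
\sum_{k\in\cD}k\,\IE h_k^2\le B\Bigl(|f|^2+\frac1K\Bigr).
\end{equation}
Every outcome of $h_k$ satisfies \eqref{finite}. Averaging over the draw
and summing over the $p$ values of $k$, we get
\[
\bigl|P_n|f|^2-P|f|^2\bigr|\le\sum_{k\in\cD}\IE|P_nh_k-Ph_k|
\le\frac{\lambda B}{2}\Bigl(P_n|f|^2+P|f|^2+\frac2K\Bigr)
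+\frac{pT}{\lambda n}.
\]
By orthonormality $KP|f|^2=1$. Write $KP_n|f|^2=\|\bA Z\|_2^2/n=1+\Delta$.
Multiplying by $K$ and using \eqref{nlarge} gives
\[
|\Delta|\le\frac{\delta}{10}(4+\Delta)+\frac\delta2
\le\frac{9\delta}{10}+\frac{|\Delta|}{10}.
\]
Therefore $|\Delta|\le\delta$, and \eqref{iso} follows by homogeneity.
\end{proof}

\section{Conclusion and discussion}\label{sec:con}

We have derived both conclusions of Theorem \ref{thm}, the RIP and the
error bound, from Markov's inequality and a lemma about one bounded random
variable. Symmetrization, entropy integrals, covering numbers and
concentration of suprema, on which the original proof rests through
\cite{Rau}, are not used. Neither is the block decomposition of the error
vector in \cite{Can}.

The argument shares with that of Haviv and Regev its dyadic scales, its
threshold rule and its union bound. The identity \eqref{identity} removes
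the other parts of their proof. They select at each scale an approximant
that is accurate outside small exceptional sets, for both the true and the
empirical measure \cite[Lemma 3.5]{HR}. They run the approximants at a
finer scale that depends on $\delta$, and truncate them so that Chernoff's
bound applies. They then carry multiplicative, additive and
exceptional-set errors back to $|f|^2$ under both measures
\cite[Lemma 3.6]{HR}. Here nothing is selected or truncated, and there is
no error to carry back. A pilot that stops at the wrong scale causes no
bias. It affects only the second moment \eqref{second}, which is needed
only up to a constant factor.

For the same reason, the families $\cH_k$ do not depend on $\delta$, which
enters only through the choice of $\lambda$. At a fixed failure
probability, the sufficient numbers of samples compare as follows, up to
constants.
\begin{center}
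\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll}
Rauhut \cite{Rau}, as used in \cite{Fan}
 & $\delta^{-2}\sigma\ln^2\sigma\,\ln m\,\ln n$\\
Haviv--Regev \cite[Section 3]{HR}
 & $\delta^{-4}\sigma\ln^2(\sigma/\delta)\ln m$\\
Haviv--Regev \cite[Section 4]{HR}
 & $\delta^{-2}\ln^2(1/\delta)\,\sigma\ln^2(\sigma/\delta)\ln m$\\
Brugiapaglia et al.\ \cite{BDJR}
 & $\delta^{-2}\sigma\ln^2(\sigma/\delta)\ln m$\\
Burstein--Iosevich--Krause \cite{BIK}
 & $\delta^{-5}\sigma\ln(2\sigma/\delta)\ln(2em/\sigma)$\\
Proposition \ref{prop:rip}
 & $\delta^{-2}\sigma\ln^2\sigma\,\ln m$
\end{tabular}
\end{center}
The results of \cite{HR} and \cite{BIK} are stated for rows sampled from a
finite matrix. The better dependence on $\delta$ in \cite[Section 4]{HR}
requires a second, telescoping decomposition within each scale, which is
also unnecessary here.

At fixed $\delta$, the bound of \cite{BIK} has one logarithm fewer than
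ours, and its authors remark that the factor $\delta^{-5}$ can be
improved. Their proof uses an online predictor, a relative entropy
potential, a count of correction records and a second independent sample.
We do not recover that logarithm, and Theorem \ref{thm} does not require
it. Of our two factors $\ln\sigma$, one is the number of scales and the
other is the threshold $L$ of the pilot.

\end{document}
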